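# The minimax cost of weighting for a matrix exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal effect of a $p\times q$ matrix exposure can be estimated by computing weights without the outcomes and then running a weighted regression on the exposure. This paper determines how much can be gained by improving either step. The outcome is taken to be linear in $L$ covariates, the covariates equal a function of the exposure plus noise, and all noise is Gaussian. For a Gaussian design and a linear effect of rank $R$, put $d=R(p+q)$. If $d+L+\log n\ll pq\ll n$, the minimax risk over all real weights and all estimators based on the weighted moments has order
$$\frac dn+\frac{\min(d,L)}{n/L+pq},$$
whereas regression adjustment attains $d/n$. A matching result is proved for the broadcasted nonparametric model with uniform exposures and smoothness $\tau>1/2$. For fixed matrix size, $L\le\sqrt n$, and between $Cn^{1/(2\tau+1)}$ and $\sqrt n$ regressors, the rate is $n^{-2\tau/(2\tau+1)}+\min\{L^2/n,\,n^{-\tau/(\tau+1)}\}$. Weighting can therefore worsen even the exponent of $n$.

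**Keywords**: causal inference, matrix treatment, weighting methods, minimax lower bound, Fisher information.

## 1 Introduction

Covariate balancing weights were first developed for binary treatments (Hainmueller (2012)) and later for continuous ones (Fong et al. (2018); Ai et al. (2021); Sengupta and Imai (2026)). Chen and Zhou (2023) extended them to a matrix exposure. Their weighted Euclidean balancing method computes one weight per unit and then fits either a parametric model or the broadcasted model of Zhou et al. (2024). With rank $R$ and $D$ splines, their Theorem 4 gives a squared error of order $\{R^3+R(p+q+D)\}/n+D^{-2\tau}$, as if there were no confounding. The proof treats the number of balancing conditions as fixed, but the method is also recommended for many covariates. It is natural to ask whether better weights, or a better second step, could preserve this rate as the number of covariates grows.

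For a scalar estimand, weighting is no restriction, because linear regression adjustment is itself a signed weighting (Chattopadhyay and Zubizarreta (2023); Bruns-Smith et al. (2023)). For a matrix exposure, one weight vector must serve all entries at once. Recent lower bounds for high-dimensional and continuous treatments (Kramer et al. (2026); Kim and Wang (2026)) apply to all estimators, so they do not measure this restriction. The closest lower bound is that of Pilanci and Wainwright (2016) for sketched least squares. It requires the sketch to be spread evenly over all directions on average, whereas weights are tailored to the design.

Three results are obtained here, for outcomes that are linear in $L$ covariates and with Gaussian noise in both the outcome and the covariates.

First, a weighted regression on $N\ll n/L$ features retains at most about one covariate's worth of information on the confounding. In Gaussian designs this replaces a Frobenius norm in the asymptotic risk by a nuclear norm.

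Second, the minimax rate of weighting is found for low-rank linear effects in Gaussian designs, in the range given in the abstract. It is attained by weights that take only the values 1 and 2.

Third, the minimax rate is found for the broadcasted model with uniform exposures, when the number of features is large enough to approximate the effect and at most of order $n/(L+\log n)$. It shows exactly which term must be added to the bound of Chen and Zhou.

The strategy of bounding the trace of the Fisher information and applying the van Trees inequality is borrowed from Gill and Massar (2000) and Barnes et al. (2020). The uniform bound over weights adapts the symmetric tensor moment method described by Harrow (2013). The covering numbers of Zhang and Kileel (2023) would give that bound with an extra logarithm.

Section 2 defines the model and the estimators. Section 3 gives the information bound and two algorithms, and Section 4 states the rates. Section 5 applies them to weighted Euclidean balancing, and Section 6 concludes. All proofs are in the Appendix.

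## 2 Preliminary

### 2.1 Notation and assumptions

The data are $n$ independent copies of $(\mathbf T,X,Y)$, with $\mathbf T\in\mathbb R^{p\times q}$, $X\in\mathbb R^L$ and $Y=Y(\mathbf T)$. The exposures and covariates together are called the *design*. Put $m=pq$ and let $1\le R\le p\le q$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the law of $\mathbf T$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C,c_0$ depend at most on $\tau$, and $c_0$ is sufficiently small.

**Assumption 1 (Outcome).** $Y(\mathbf t)=s(\mathbf t)+\gamma'X+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $(\mathbf T,X)$.

**Assumption 2 (Confounding).** $X=g(\mathbf T)+\xi$, where $\xi\sim N(0,I_L)$ is independent of $\mathbf T$, $\mathbb Eg=0$ and $\mathbb Egg'\preceq I_L$.

These assumptions imply ignorability and positivity, and the causal effect function is $\mathbb EY(\mathbf t)=s(\mathbf t)$. The confounding is moderate, since the exposure explains at most half of the variance of any linear combination of covariates.

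Let $\mathbb T$, $\mathbb X$ and $\Xi$ have rows $\mathrm{vec}(\mathbf T_i)'$, $X_i'$ and $\xi_i'$, and let $\mathbf Y$ be the vector of outcomes.

### 2.2 Weighting estimators for a matrix exposure

**Definition.** A *$(k,N)$-weighting estimator* is built in three steps, each of which may be randomized.

1. A feature matrix $\Phi\in\mathbb R^{n\times N}$ is computed from the exposures.
2. Weight vectors $w^{(1)},\dots,w^{(k)}\in\mathbb R^n$ are computed from the design. Put $W_a=\mathrm{diag}(w^{(a)})$.
3. The estimate is any function of the design and of the weighted moments $\Phi'W_a\mathbf Y$, $a\le k$.

The main case is $k=1$. If every candidate $s$ lies in the span of $N$ basis functions, this case contains the minimizers of
$$\sum_i w_i\{Y_i-s(\mathbf T_i)\}^2\qquad\text{and}\qquad\sum_i\{w_iY_i-s(\mathbf T_i)\}^2, \tag{1}$$
with any fixed penalty or rank constraint. Indeed, up to terms free of $s$, both criteria involve the outcomes only through $\Phi'W\mathbf Y$. The weights may be negative, may follow an outcome-free screening of covariates, or may be the true stabilized weights $f(\mathbf T)/f(\mathbf T\mid X)$.

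## 3 Methodology

### 3.1 Information retained by weighting

Consider the submodel $s=\theta'g$, $\gamma=-\theta$, in which $Y=-\theta'\xi+\epsilon$. The causal effect is then visible only through the covariate residuals. Let $P_w$ be the orthogonal projection onto the span of the columns of $W_1\Phi,\dots,W_k\Phi$. Given the design, the weighted moments have Fisher information $\Xi'P_w\Xi$ for $\theta$. The full data have information $\Xi'\Xi$, with expected trace $nL$.

**Theorem 1.** Let $\Phi\in\mathbb R^{n\times N}$ be fixed and let $\Xi\in\mathbb R^{n\times r}$ have independent standard normal entries. Then
$$\mathbb E\sup_{w^{(1)},\dots,w^{(k)}\in\mathbb R^n}\|P_w\Xi\|_F^2\le k(4n+8Nr).$$
As $Nr/n\to0$, the left side is at most $(1+o(1))kn$, uniformly in $\Phi$.

The constant 1 is sharp. If $\Phi$ contains an intercept and $k\le r$, taking $k$ columns of $\Xi$ as weights gives at least $kn$. The proof is given in Appendix A.1.

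### 3.2 Causal effect estimation

The two algorithms below serve to show that the lower bounds are attained. Nonconvex least squares criteria are minimized to within $1/n$. The output is zero if a required inverse does not exist.

#### 3.2.1 Parametric approach

Let $s(\mathbf t)=\langle\mathbf B,\mathbf t\rangle$ with $\mathrm{rank}(\mathbf B)\le R$. Put $\beta=\mathrm{vec}(\mathbf B)$ and $d=R(p+q)$. The weights below are chosen to *enlarge* the residual imbalance. This turns the confounding bias away from the low-rank matrices, so that it can be told apart from $\mathbf B$.

**Algorithm 1.**

1. Write $\mathbb T=QA$ with $A=(\mathbb T'\mathbb T)^{1/2}$. Put $F=Q'\mathbb X$ and $\mathbb X^\perp=\mathbb X-QF$. Choose $w\in\{1,2\}^n$ to maximize $\sigma_{\min}(Q'W\mathbb X^\perp)$, breaking ties lexicographically.
2. Compute $Z=(Q'WQ)^{-1}Q'W\mathbf Y$ and $V=(Q'WQ)^{-1}Q'W\mathbb X^\perp$. Then
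$$Z=A\beta+(F+V)\gamma+e. \tag{2}$$
Since $W^2\preceq2W$ and $W\succeq I$, the conditional covariance of $e$ is at most $2I$. Add Gaussian noise to $Z$ so that $e\sim N(0,2I_m)$ independently of the design.
3. If $L\ge d$, obtain $\hat\beta$ by least squares in (2), over all $\gamma$ and all $\mathbf B$ of rank at most $R$.
4. If $L<d$, draw a uniform $\lfloor m/2\rfloor$-dimensional subspace $H$ orthogonal to the columns of $V$. Using only $(A,F,H,P_HZ)$, let $\hat\theta$ minimize $|P_H(Z-\theta)|^2$ over $\theta=A\beta+F\gamma$ with $\mathrm{rank}(\mathbf B)\le R$. Set
$$\hat\gamma=(V'V)^{-1}V'(Z-\hat\theta),\qquad\hat\beta=A^{-1}(\hat\theta-F\hat\gamma).$$
5. Project $\hat\beta$ onto the unit ball.

The outcomes enter only through the matrix $\sum_iw_iY_i\mathbf T_i$. Step 4 is analogous to sample splitting in debiased estimation (Chernozhukov et al. (2018)), with directions split instead of units.

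#### 3.2.2 Nonparametric approach

For $D\ge2$, take an orthonormal basis of the mean-zero piecewise polynomials of degree less than $\lceil\tau\rceil$ on $D$ equal subintervals of $[0,1]$. Applying it to every entry of $\mathbf t$ gives a vector $\phi(\mathbf t)$ of length $N_0=m(\lceil\tau\rceil D-1)$. Coefficient vectors are viewed as three-way tensors. Put $\ell=\min(L,N_0)$.

**Algorithm 2.**

1. Form disjoint groups of units: $G_0$ of size $n_0=\lceil n/2\rceil$, and $G_1,\dots,G_\ell$ of size $n_1=\lfloor n/(2\ell)\rfloor$.
2. In $G_0$, regress $Y$ and $X$ on $\phi$, obtaining $Z\in\mathbb R^{N_0}$ and $M\in\mathbb R^{N_0\times L}$. From $M$, choose orthonormal $v_1,\dots,v_\ell$ whose span contains its row space.
3. In $G_j$, regress $Y$ on $(X,\phi)$, and let $\hat\gamma_j$ be the coefficient of $X$.
4. Let $\hat\beta$ be the least squares approximation of CP rank at most $R$ to
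$$\tilde\beta=Z-\sum_jMv_jv_j'\hat\gamma_j. \tag{3}$$
Project $\hat\beta$ onto the unit ball and output $\hat\beta'\phi$.

This is a $(1,N_0+\ell)$-weighting estimator. Its features are $\phi(\mathbf T_i)1\{i\in G_0\}$ and the indicators of $G_1,\dots,G_\ell$. Its weights are 1 on $G_0$, and on $G_j$ they are the coefficients in $v_j'\hat\gamma_j=\sum_{i\in G_j}w_iY_i$.

## 4 Theoretical properties

The two models are specified as follows.

**Assumption 3 (Parametric model).**

(i) The entries of $\mathbf T$ are independent $N(0,1)$, $g(\mathbf T)=\Gamma'\mathrm{vec}(\mathbf T)$ and $s(\mathbf t)=\langle\mathbf B,\mathbf t\rangle$.

(ii) $\mathrm{rank}(\mathbf B)\le R$, $\|\mathbf B\|_F\le1$ and $|\gamma|\le1$.

**Assumption 4 (Broadcasted model).**

(i) The entries of $\mathbf T$ are independent and uniform on $[0,1]$.

(ii) $s(\mathbf t)=\sum_{i,j}s_{ij}(t_{ij})$, where $s_{ij}=\sum_{a\le R}\alpha_{ai}\beta_{aj}f_a$ and $\int_0^1f_a=0$.

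(iii) $\sum_{i,j}\|s_{ij}\|_{C^\tau}^2\le1$ and $|\gamma|\le1$, where $\|\cdot\|_{C^\tau}$ is the Hölder norm of order $\tau>1/2$.

Assumption 4(ii) is the nonparametric model used by Chen and Zhou (2023), with the intercept set to zero. Let $\mathfrak R_{k,N}=\inf\sup\mathbb E\|\hat s-s\|^2$, where the infimum is over $(k,N)$-weighting estimators and the supremum is over the admissible $(g,s,\gamma)$. All the lower bounds hold even if the law of the design is known. Algorithms 1 and 2 do not use $g$.

**Theorem 2.** Let Assumptions 1, 2 and 3(i) hold, with $\mathbf B$ and $\gamma$ unrestricted. Fix $p,q,L$, a known $\Gamma$, and $N\ge m+L$. Then
$$\max\{m,\|\Gamma\|_*^2\}\le\liminf_{n\to\infty}n\mathfrak R_{1,N}\le\limsup_{n\to\infty}n\mathfrak R_{1,N}\le(\sqrt m+\|\Gamma\|_*)^2 .$$
Least squares on $(\mathbf T,X)$ has risk $(m+\|\Gamma\|_F^2)/(n-m-L-1)$ for $n>m+L+1$.

For example, if $L=m$ and $\Gamma=I$, every weighting estimator with one weight vector asymptotically loses a factor of at least $pq/2$.

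**Theorem 3.** Let Assumptions 1–3 hold, with $L\le m$ and $d=R(p+q)$.

(i) For all $n,k,N$,
$$\mathfrak R_{k,N}\ge c\min\Big\{1,\ \frac dn+\frac{\min(d,L)}{k(n/L+N)}\Big\}.$$

(ii) If $d+L+\log n\le c_0m$ and $m\le c_0n$, then
$$\mathfrak R_{1,m}\asymp\frac dn+\frac{\min(d,L)}{n/L+m},$$
and Algorithm 1 attains this rate. If also $n\le mL$, it does so with fixed weights, equal to 1 on half of the units and 2 on the rest.

(iii) Under the two size conditions of (ii), rank-constrained least squares on $(\mathbf T,X)$, projected onto the unit ball, has risk at most $Cd/n$.

For the broadcasted model define
$$d_D=R(p+q+D),\qquad r_D=\min(L,mD),\qquad\kappa_D=d_D+r_D\min(d_D,r_D).$$

**Theorem 4.** Let Assumptions 1, 2 and 4 hold.

(i) For all $n,k,N$ and every integer $D\ge1$,
$$\mathfrak R_{k,N}\ge c\min\Big\{D^{-2\tau},\ \frac{d_D}n+\frac{\min(d_D,r_D)}{k(n/r_D+N)}\Big\}.$$

(ii) If $D\ge2$ and $mD(L+\log n)\le c_0n$, Algorithm 2 has risk at most $C(\kappa_D/n+D^{-2\tau})$.

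(iii) Under the conditions of (ii), regression adjustment attains $C(d_D/n+D^{-2\tau})$.

**Corollary 1.** Under the same assumptions, let $D_*$ be the least $D$ with $\kappa_D\ge nD^{-2\tau}$. If $mD_*(L+\log n)\le c_0n$ and $2\lceil\tau\rceil mD_*\le N\le n/r_{D_*}$, then
$$\mathfrak R_{1,N}\asymp\min_D\Big\{\frac{R(p+q+D)}n+\frac{r_D\min(d_D,r_D)}n+D^{-2\tau}\Big\}. \tag{4}$$
In particular, fix $p,q,R$ and let $n\to\infty$ with $L\le\sqrt n$ and $Cmn^{1/(2\tau+1)}\le N\le\sqrt n$. Then, with constants that also depend on $p,q,R$,
$$\mathfrak R_{1,N}\asymp n^{-2\tau/(2\tau+1)}+\min\{L^2/n,\ n^{-\tau/(\tau+1)}\}. \tag{5}$$

The lower bounds do not rely on unbounded stabilized weights.

**Proposition 1.** Theorems 3(i) and 4(i) also hold for designs $X=g(\mathbf T^*)+\xi$ whose stabilized weight is at most $L$. Here $\mathbf T^*$ equals $\mathbf T$ or, with a suitable probability, an independent copy of $\mathbf T$.

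These results are proved in Appendices A.2–A.6.

## 5 Application

The weighted Euclidean balancing weights use no outcomes, and neither do the tuning and screening algorithms of Chen and Zhou (2023). Their linear and broadcasted estimators have the form (1). The lower bounds therefore apply for every choice of balancing functions, norm and threshold.

Table 1 illustrates Theorem 3 for a square exposure and a rank-one effect.

*Table 1. Order of the risk for $p=q$, $R=1$ and $n\ge p^2L$, under the size conditions of Theorem 3(ii).*

| Number of covariates | Best weighting estimator | Regression adjustment |
|---|---|---|
| $L\le\sqrt p$ | $p/n$ | $p/n$ |
| $\sqrt p\le L\le p$ | $L^2/n$ | $p/n$ |
| $p\le L\le cp^2$ | $pL/n$ | $p/n$ |

Approximate balance is motivated by the case in which the number $pqL$ of balancing conditions exceeds $n$. In that case, and within the range of Theorem 3(ii), no choice of weights improves the minimax rate over weights fixed in advance.

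In the setting of (5), the rate $n^{-2\tau/(2\tau+1)}$ of Chen and Zhou can be extended to $L=O(n^{1/(4\tau+2)})$ covariates and no further. For $\tau=2$ this limit is $n^{1/10}$. Once $L\ge n^{1/6}$, the best rate is $n^{-2/3}$ instead of $n^{-4/5}$.

In the simulations of that paper, all nonzero coefficient matrices of the treatment model are equal. The cross-covariance of exposure and covariates then has rank one. Its nuclear and Frobenius norms coincide, so those designs cannot display the loss in Theorem 2.

## 6 Conclusion and discussion

When $NL\le n$, one weight vector adds a term of order $L\min(d,L)/n$ to the minimax risk of the low-rank model, and the analogous term in (4) to that of the broadcasted model. By Theorem 3(i), attaining a rate $d/n\to0$ with $NL\le n$ requires at least of order $L\min(d,L)/d$ weight vectors.

The lower bounds persist in every larger model, but the advantage of regression is proved only under Assumptions 1 and 2. There is thus no conflict with the efficiency of weighting in unrestricted models of fixed dimension (Ai et al. (2021)). Outcome-dependent weights, augmented estimators and non-quadratic losses are outside the class with $k=1$. The two algorithms use the covariates in their second step, and they are not claimed to be computationally efficient.

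## Appendix

### A.1. Proof of Theorem 1

For a cone $\mathcal K$, put $\|y\|_{\mathcal K}=\sup\{|\langle x,y\rangle|:x\in\mathcal K,\ |x|=1\}$. Let $\omega(\mathcal K)=\mathbb E\|z\|_{\mathcal K}^2$, where $z$ is standard normal.

**Lemma 1.** If $\mathcal K$ is the image of a bilinear map on $\mathbb R^a\times\mathbb R^b$, then $\omega(\mathcal K)\le4a+8b$, and $\omega(\mathcal K)\le(1+o(1))a$ as $b/a\to0$. If $\mathcal K$ is the image of a trilinear map in $u$ variables in total, then $\omega(\mathcal K)\le20u$.

*Proof.* Let $h_j=\dim\mathrm{span}\{x^{\otimes j}:x\in\mathcal K\}$, and let $\mathrm{He}_j$ be the monic Hermite polynomial. For unit vectors $x,y$,
$$\mathbb E\,\mathrm{He}_j(x'z)\mathrm{He}_j(y'z)=j!\,\langle x^{\otimes j},y^{\otimes j}\rangle .$$
Hence the polynomials $\mathrm{He}_j(x'z)$, for unit $x\in\mathcal K$, have squared norm $j!$ and span a space of dimension $h_j$. Expanding them in an orthonormal basis of that space and applying Cauchy–Schwarz gives
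$$\mathbb E\sup_x\mathrm{He}_j(x'z)^2\le j!\,h_j .$$
The zeros $\lambda$ of $\mathrm{He}_j$ are symmetric about 0 and lie in $[-2\sqrt j,2\sqrt j]$. Thus $\mathrm{He}_j(t)^2=\prod_\lambda(t^2-\lambda^2)\ge(t^2-4j)_+^j$. By Jensen's inequality,
$$\omega(\mathcal K)\le4j+(j!\,h_j)^{1/j}.$$

In the bilinear case, $x^{\otimes j}$ is homogeneous of degree $j$ in each argument. Counting monomials gives $h_j\le\binom{a+j-1}j\binom{b+j-1}j$, so
$$\omega(\mathcal K)\le4j+(a+j)\binom{b+j}b^{1/j}.$$
Taking $j=b$ gives the first claim. For the second, take $j=\lceil\sqrt{ab}\rceil$ and use $\binom{b+j}b\le\{e(1+j/b)\}^b$. In the trilinear case $h_j\le2^{u+3j}$, and $j=u$ gives the result. ∎

The matrix $P_w\Xi$ lies in the image $\mathcal K$ of the map $(w,\Lambda)\mapsto\sum_aW_a\Phi\Lambda_a$, where $\Lambda_a\in\mathbb R^{N\times r}$. This map is bilinear on $\mathbb R^{kn}\times\mathbb R^{kNr}$. Since $\langle P_w\Xi,\Xi\rangle=\|P_w\Xi\|_F^2$, we have $\|P_w\Xi\|_F\le\|\Xi\|_{\mathcal K}$ for all weights. Lemma 1 now gives Theorem 1. ∎

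Two elementary facts will be used later. If $e$ is centered Gaussian, with covariance at most $vI$ and of rank at most $\ell$, then
$$\mathbb E\|e\|_{\mathcal K}^2\le v\min\{\omega(\mathcal K),\ell\}. \tag{6}$$
The first bound follows by adding independent Gaussian noise and using Jensen's inequality. The second follows from $\|e\|_{\mathcal K}\le|e|$.

Next, suppose $\hat\theta$ minimizes $|y-\cdot|^2$ to within $1/n$ over a set that contains $\theta$ and whose differences lie in $\mathcal K$. Expanding the square gives
$$|\hat\theta-\theta|\le2\|y-\theta\|_{\mathcal K}+n^{-1/2}. \tag{7}$$

### A.2. A general lower bound

**Lemma 2.** Suppose the first $r$ coordinates $g_1,\dots,g_r$ of $g$ are orthogonal, with norms $\sigma_j>0$. Given a $(k,N)$-weighting estimator, put $J_j=\mathbb E|P_w\Xi_j|^2$, where $\Xi_j$ is the $j$th column of $\Xi$. Let $\theta$ be supported on $\mathcal B\subset\{1,\dots,r\}$, with $|\theta_j|\le h$. Then the maximal risk over $s=\theta'g$, $\gamma=-\theta$ is at least
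$$\frac{(\sum_{j\in\mathcal B}\sigma_j)^2}{\sum_{j\in\mathcal B}J_j+\pi^2|\mathcal B|/h^2}.$$
Moreover, $\sum_{j\le r}J_j$ obeys the bounds of Theorem 1.

*Proof.* The van Trees inequality (Gill and Levit (1995)) bounds the Bayes squared error of a scalar parameter from below by $1/(I+I_0)$. Here $I$ is the average Fisher information of the data and $I_0$ is that of the prior. Give the $\theta_j$ independent priors $h^{-1}\cos^2(\pi\theta_j/2h)$ on $[-h,h]$, for which $I_0=\pi^2/h^2$.

Condition on the design, the randomization and the other coordinates of $\theta$. The estimator is then a function of $P_w\mathbf Y=P_w(\boldsymbol\epsilon-\Xi\theta)$, whose information for $\theta_j$ is $|P_w\Xi_j|^2$. Put $\hat\theta_j=\langle\hat s,g_j\rangle/\sigma_j^2$. The van Trees and Jensen inequalities give
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge(J_j+\pi^2/h^2)^{-1}.$$
Now use $\|\hat s-s\|^2\ge\sum_{\mathcal B}\sigma_j^2(\hat\theta_j-\theta_j)^2$ and Cauchy–Schwarz. The last claim is Theorem 1, applied conditionally on the exposures and the randomization. ∎

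Call $b$ centered orthonormal functions a *block of radius* $\rho\le1$ if all their combinations with coefficients in $[-\rho/\sqrt b,\rho/\sqrt b]$ are admissible effects $s$. Suppose $r\le L$ orthonormal functions split into such blocks of size $b$. Use them as $g_1,\dots,g_r$ and set the other coordinates of $g$ to zero.

Some block has $\sum_{\mathcal B}J_j\le8bk(n/r+N)$. Apply Lemma 2 to it with $h=\rho/\sqrt b$, noting that $|\gamma|\le1$. This gives
$$\mathfrak R_{k,N}\ge c\min\Big\{\rho^2,\ \frac b{k(n/r+N)}\Big\}. \tag{8}$$
Alternatively, take $\gamma=0$ and let $s$ range over one block. Each coordinate then has expected information at most $n$. The same proof gives, whatever $g$ and $L$ are,
$$\mathfrak R_{k,N}\ge\frac b{n+\pi^2/h^2}\ge c\min\{\rho^2,b/n\}. \tag{9}$$

### A.3. Proof of Theorem 2

Rotate $X$ by the right singular vectors $v_1,\dots,v_L$ of $\Gamma$. The coordinates of $g$ become orthogonal, and their norms $\sigma_j$ are the singular values. Lemma 2 with $h\to\infty$ gives $\mathfrak R_{1,N}\ge\|\Gamma\|_*^2/\{(1+o(1))n\}$. The first bound in (9), with $b=m$ and $h\to\infty$, gives $m/n$.

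The precision matrix of $(\mathrm{vec}\,\mathbf T,X)$ has diagonal blocks $I+\Gamma\Gamma'$ and $I_L$. The mean of the inverse Wishart distribution then gives the risk of least squares.

For the upper bound, use (3) with $\phi=\mathrm{vec}(\mathbf T)$, these $v_1,\dots,v_L$, and groups of sizes $n_j\sim\pi_jn$, where $\pi_j>0$ and $\sum_{j=0}^L\pi_j=1$. This requires $m+L$ features. Given the design, the errors from different groups are centered and independent. The risk is therefore
$$\frac m{n_0-m-1}+\sum_{j=1}^L\frac{\sigma_j^2+m/(n_0-m-1)}{n_j-m-L-1}.$$
Multiplied by $n$, it tends to $m/\pi_0+\sum_j\sigma_j^2/\pi_j$. The infimum of this limit over $\pi$ is $(\sqrt m+\sum_j\sigma_j)^2$. ∎

### A.4. Proof of Theorem 3

**Part (i).** Put $b=\min(Rq,L)$ and $r=b\lfloor L/b\rfloor\ge L/2$. List the first $r$ entries of $\mathbf T$ row by row, and cut the list into pieces of size $b$. Each piece lies in at most $R$ rows, so it is a block of radius 1. Apply (8). Then apply (9) to $R$ full rows, noting that $Rq\ge d/2$.

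**Part (ii).** Three standard facts are used (Vershynin (2012); Gordon (1988)).

(F1) An $a\times b$ standard normal matrix with $a\ge b$ has all singular values in $\sqrt a\pm(\sqrt b+t)$, with probability at least $1-2e^{-t^2/2}$.

(F2) Let $(x_i,y_i)$ be $n$ independent pairs of vectors of dimension at most $m\le n$, with bounded sub-Gaussian norms. By Bernstein's inequality on $1/4$-nets, $\|\sum_i(x_iy_i'-\mathbb Ex_iy_i')\|_{op}\le C\sqrt{nm}$ with probability at least $1-2e^{-m}$.

(F3) If $G$ is standard normal with $a$ rows, then $|Gx|\ge(\sqrt{a-1}-\omega(\mathcal K)^{1/2}-t)|x|$ for all $x\in\mathcal K$, with probability at least $1-e^{-t^2/2}$.

Each event below fails with probability at most $Ce^{-cm}\le C/n$. The loss is at most 4, so failures add at most $C/n$ to the risk. By (F1), the singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$ and $\|Q'\Xi\|_{op}\le3\sqrt m$. Hence $F=A\Gamma+Q'\Xi$ has $\|F\|_{op}\le5\sqrt n$. Note also that $\mathbb X^\perp=(I-QQ')\Xi$. Put $\nu=n/L+m\le2n$.

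*Step 1: $\sigma_{\min}(V)^2\ge c\nu$.* Write $W=(3I+S)/2$, where $S$ is a diagonal matrix of signs. Then $Q'W\mathbb X^\perp=Q'S\mathbb X^\perp/2$ and $Q'WQ\preceq2I$. Since $w$ is a maximizer, it suffices to find one $S$ with $\sigma_{\min}(Q'S\mathbb X^\perp)\ge c\sqrt\nu$.

First take fixed signs with $|\mathrm{tr}\,S|\le1$. By (F2),
$$\|Q'SQ\|_{op}\le4\|\mathbb T'S\mathbb T\|_{op}/n\le1/2.$$
Given $\mathbb T$, the columns of $Q'S\mathbb X^\perp$ are independent $N(0,I-(Q'SQ)^2)$. Since $L\le c_0m$, (F1) gives
$$\sigma_{\min}(Q'S\mathbb X^\perp)\ge c\sqrt m. \tag{10}$$
If $n\le mL$, then $\nu\le2m$, and these fixed weights suffice.

Next let $\mathbb T_L$ consist of the first $L$ columns of $\mathbb T$, with rows $t_i'$. Take $S_{ii}=\mathrm{sign}(t_i'\xi_i)$. Then
$$\mathbb E\,S_{ii}t_i\xi_i'=\sqrt{2/\pi}\;\mathbb E\frac{t_it_i'}{|t_i|}=a_LI,\qquad a_L\ge c/\sqrt L .$$
By (F2), $\|\mathbb T_L'S\Xi-na_LI\|_{op}\le C\sqrt{nm}$. Also $\|\mathbb T_L'SQQ'\Xi\|_{op}\le6\sqrt{nm}$, and $|\mathbb T_L'y|\le2\sqrt n\,|Q'y|$ for every $y$. Therefore
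$$\sigma_{\min}(Q'S\mathbb X^\perp)\ge c\sqrt{n/L}-C\sqrt m. \tag{11}$$
The larger of the bounds (10) and (11) is at least $c\sqrt\nu$.

*Step 2: the direction of $V$ is uniform.* The frame $Q$ is uniform and independent of $A$. Given $\mathbb T$, the matrix $Q'\Xi$ is standard normal and independent of $\mathbb X^\perp$, whose law depends only on $QQ'$. Thus $(A,F)$ is independent of $(Q,\mathbb X^\perp)$, and hence of $V$.

For an orthogonal matrix $O$, replacing $Q$ by $QO$ preserves the law of $(Q,\mathbb X^\perp)$. It leaves $w$ unchanged and replaces $V$ by $O'V$. Write $V=U\Sigma$ with $\Sigma=(V'V)^{1/2}$, and draw $H$ as in Algorithm 1, also when $L\ge d$. Conditionally on $(A,F,\Sigma,e)$, the subspace $H$ is uniform. Given $H$ as well, $U$ is a uniform frame in $H^\perp$.

Let $\mathcal K=\{A\,\mathrm{vec}(\Delta)+F\eta:\mathrm{rank}(\Delta)\le2R,\ \eta\in\mathbb R^L\}$. This cone is the image of the bilinear map
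$$\big((\Delta_1,t),(\Delta_2,\eta)\big)\mapsto A\,\mathrm{vec}(\Delta_1\Delta_2')+tF\eta,$$
where $\Delta_1\in\mathbb R^{p\times2R}$ and $\Delta_2\in\mathbb R^{q\times2R}$. By Lemma 1, $\omega(\mathcal K)\le C(d+L)\le Cc_0m$. Represent $H$ as the row space of a standard normal matrix $G$. Since $|P_Hx|\ge|Gx|/\|G\|_{op}$, (F1) and (F3) give
$$|P_Hx|\ge c|x|\qquad\text{for all }x\in\mathcal K. \tag{12}$$

From now on, expectations are restricted to the event on which (12) and the bounds on $A$, $F$ and $\sigma_{\min}(V)$ hold. This event depends only on $(A,F,\Sigma,H)$.

*Step 3: the case $L\ge d$.* Let $\Pi$ project orthogonally to the columns of $F+V$. Put $\delta=\hat\beta-\beta$ and $y=\Pi A\delta$. Profiling out $\gamma$ and applying (7) and Lemma 1 gives $\mathbb E|y|^2\le Cd$.

Write $y=A\delta+F\eta+V\eta$ for some $\eta$. Since $P_HV=0$, (12) gives $|A\delta+F\eta|\le C|y|$. Hence $|V\eta|\le C|y|$, and so $|\eta|\le C|y|/\sqrt\nu$. It follows that
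$$|\delta|\le2n^{-1/2}\big(C|y|+5\sqrt n\,|\eta|\big)\le C|y|/\sqrt\nu .$$
The risk is at most $Cd/\nu$.

*Step 4: the case $L<d$.* Put $\delta=\hat\theta-A\beta-F\gamma\in\mathcal K$. Apply (7) and Lemma 1 to $P_H\mathcal K$, and then use (12). This gives $\mathbb E|\delta|^2\le Cd$.

Since $P_HV=0$, the vector $\delta$ is a function of $(A,F,H,e)$. Moreover, $\hat\gamma-\gamma=\Sigma^{-1}U'(e-\delta)$. Averaging over $U$ by Step 2 gives
$$\mathbb E|\hat\gamma-\gamma|^2\le\frac C\nu\cdot\frac{2L}m\,\mathbb E|e-\delta|^2\le\frac{CL}\nu .$$
Finally, $\hat\beta-\beta=A^{-1}\{\delta-F(\hat\gamma-\gamma)\}$, so the risk is at most $C(d/n+L/\nu)$. Together with part (i), this proves part (ii).

**Part (iii).** The covariance of $(\mathrm{vec}\,\mathbf T,X)$ is at least $I/4$. Let $\Pi$ project orthogonally to the columns of $\mathbb X$. By (F1), $\sigma_{\min}(\Pi\mathbb T)\ge\sigma_{\min}([\mathbb T,\mathbb X])\ge c\sqrt n$, except with probability $Ce^{-cn}$. By (7) and Lemma 1, $\mathbb E|\Pi\mathbb T(\hat\beta-\beta)|^2\le Cd$. ∎

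### A.5. Proof of Theorem 4

**Part (i).** Blocks of radius $\rho=cD^{-\tau}$ are constructed in two cases.

*Case 1: $\min(RD,L)\le Rq$.* Let $\psi_l(x)=\sqrt2\cos(\pi lx)$ for $1\le l\le D$, so that $\|\psi_l\|_{C^\tau}\le CD^\tau$. A block consists of the functions $\psi_l(t_{ij})$ for one $l$ and all entries in $R$ rows. Its combinations have rank at most $R$ and satisfy $\sum\|s_{ij}\|_{C^\tau}^2\le CD^{2\tau}\rho^2\le1$.

There are $D\lfloor p/R\rfloor$ disjoint blocks, containing at least $mD/2$ functions. If $L<Rq$, keep $L$ functions of one block. Otherwise keep as many blocks as $r\le L$ permits.

*Case 2: $\min(RD,L)>Rq$.* Put $D'=\min(D,\lfloor L/R\rfloor)$. Fix a smooth $\psi$ with compact support in $(0,1)$, mean zero and unit norm. Let $\psi_l(x)=\sqrt{D'}\,\psi(D'x-l+1)$ for $1\le l\le D'$. The supports are disjoint, so
$$\Big\|\sum_l\theta_l\psi_l\Big\|_{C^\tau}\le C(D')^{\tau+1/2}\max_l|\theta_l|.$$
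A block consists of all $\psi_l$ applied to $R$ entries, so $b=RD'$. Its combinations again have rank at most $R$ and satisfy $\sum\|s_{ij}\|_{C^\tau}^2\le CD^{2\tau}\rho^2\le1$. There are $\lfloor m/R\rfloor$ disjoint blocks. Keep as many as $r\le L$ permits.

In both cases $b\ge\min(d_D,r_D)/6$ and $r\ge r_D/2$. (If $D'<D$, one block already has size at least $L/2$.) Apply (8). The same constructions with $L=\infty$ give a block of size $R\max(q,D)\ge d_D/3$. Applying (9) to it completes part (i).

**Part (ii).** The features satisfy $\mathbb E\phi\phi'=I$ and $|\phi|^2\le CmD$. Let $s_D=\beta'\phi$ be the $L^2$ projection of $s$. The projection acts on each $f_a$ separately, so $\beta$ has CP rank at most $R$, and $|\beta|\le1$. Taylor's theorem and independence of the entries give $\|s-s_D\|^2\le CD^{-2\tau}$.

Let $\mathcal E_0$ be the event that $n_0^{-1}\sum_{G_0}\phi\phi'\succeq I/2$. By the matrix Chernoff bound (Tropp (2012)), it fails with probability at most $N_0\exp\{-n_0/(8\sup|\phi|^2)\}\le1/n$. Since $\|\mathbb E\phi X'\|_{op}\le1$ and $\mathbb E|X|^2\le2L$,
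$$\mathbb E\big[\|M\|_{op}^21_{\mathcal E_0}\big]\le8+\frac8{n_0}\mathbb E|\phi|^2|X|^2\le8+\frac{CmDL}n\le C. \tag{13}$$

In group $j\ge1$, let $\Omega_j$ be the Gram matrix of the residuals of $X$ on $\phi$. Projecting out $g(\mathbf T)$ as well shows that $\Omega_j$ dominates a standard Wishart matrix with at least $n_1-N_0-L$ degrees of freedom. We have $\ell(L+N_0)\le2LN_0\le Cc_0n$. Hence $(L+N_0)/n_1$ is small and $n_1\ge\sqrt n$. By (F1), the event $\mathcal E_j=\{\Omega_j\succeq n_1I/4\}$ fails with probability at most $2e^{-c\sqrt n}$. All failures together add at most $C/n$ to the risk.

Write $Z=\beta+M\gamma+u_0+e_0$ and $\hat\gamma_j=\gamma+u_j+e_j$. Here the $u_j$ come from $s-s_D$ and the $e_j$ come from $\epsilon$. Since $M\sum_jv_jv_j'=M$,
$$\tilde\beta-\beta=\Big(u_0-M\sum_jv_jv_j'u_j\Big)+e_0-M\sum_jv_jv_j'e_j. \tag{14}$$

For every $j\ge0$, $\mathbb E[|u_j|^21_{\mathcal E_j}]\le4\|s-s_D\|^2$. The groups $G_1,\dots,G_\ell$ are identically distributed and independent of $G_0$. Therefore
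$$\sum_j\mathbb E\big[(v_j'u_j)^21_{\mathcal E_j}\mid G_0\big]=\sum_j\mathbb E\big[(v_j'u_1)^21_{\mathcal E_1}\mid G_0\big]\le4\|s-s_D\|^2 .$$
By (13), the first term of (14) has mean square at most $CD^{-2\tau}$ on $\bigcap_j\mathcal E_j$.

On that event and given the design, $e_0$ is Gaussian with covariance at most $(C/n)I$. The last term of (14) is Gaussian, with covariance of rank at most $\ell$ and at most $C\|M\|_{op}^2(\ell/n)I$.

Let $\mathcal K$ be the cone of tensors of CP rank at most $2R$. By Lemma 1, $\omega(\mathcal K)\le Cd_D$. Now (6), (7) and (13) give
$$\mathbb E\|\hat s-s\|^2\le C\Big\{D^{-2\tau}+\frac{d_D}n+\frac{\ell\min(d_D,\ell)}n\Big\}.$$
Since $\ell\le Cr_D$, part (ii) follows.

**Part (iii).** Replace all the $\hat\gamma_j$ by a single regression on the units outside $G_0$. The bias bound is unchanged. The covariance of the last term of (14) becomes at most $C\|M\|_{op}^2I/n$, which gives the claim. ∎

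### A.6. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Since $\kappa_1\le6mL<n$, we have $D_*\ge2$. The sequence $\kappa_D$ is increasing and $\kappa_D\le4\kappa_{D-1}$. Hence
$$\kappa_{D_*}/n\asymp D_*^{-2\tau}\asymp\min_D\{\kappa_D/n+D^{-2\tau}\}.$$
Theorem 4 at $D=D_*$ gives (4). For fixed $p,q,R$, we have $\kappa_D\asymp D+\min(L,D)^2$ and $D_*\le\lceil n^{1/(2\tau+1)}\rceil$. Since $\tau>1/2$, the conditions hold for large $n$. Minimizing over $D$ gives (5). ∎

*Proposition 1.* In the construction leading to (8), let $\mathbf T^*$ be an independent copy of $\mathbf T$ with probability $1/r$. Then $f(x\mid\mathbf t)\ge f(x)/r$, so the stabilized weight $f(x)/f(x\mid\mathbf t)$ is at most $r\le L$. Since $\mathbb EX=0$, the causal effect function is still $s$.

In Lemma 2, $\xi$ is replaced by $\xi+\zeta$, where $\zeta=g(\mathbf T^*)-g(\mathbf T)$ satisfies $\mathbb E|\zeta|^2=2$. Theorem 1 holds for all weights simultaneously, so
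$$\sum_{j\le r}J_j\le2k(4n+8Nr)+4n.$$
Thus (8) holds with a smaller constant, and (9) is unchanged. ∎
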